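# The Size of Linear Programs that Beat Average-Linkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average-linkage is a $\frac13$-approximation for the similarity objective of hierarchical clustering and a $\frac23$-approximation for the dissimilarity objective. Charikar, Chatziafratis and Niazadeh showed that these ratios are tight, and improved on both with semidefinite programming. We determine what such an improvement costs with linear programming. We allow any LP relaxation whose feasible region depends only on the number $n$ of datapoints. For either objective, every sufficiently small fixed $\epsilon>0$ and all large $n$, the smallest relaxation that exceeds the average-linkage ratio by $\epsilon$ has $\exp\big(n^{\Theta(\epsilon/\log(1/\epsilon))}\big)$ inequalities. In particular, relaxations of polynomial or quasi-polynomial size are asymptotically no better than average-linkage. The lower bound is unconditional, and it holds already for the relabelings of one unweighted graph of bounded degree.

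## 1 Introduction

Hierarchical Clustering (HC) arranges $n$ datapoints as the leaves of a rooted binary tree $T$, whose subtrees are the clusters. Dasgupta (2016) proposed to judge a tree by the numbers $|T_{ij}|$, where $T_{ij}$ is the smallest cluster containing both $i$ and $j$. Two maximization problems grew out of this proposal. For similarity weights $w_{ij}\ge0$, Moseley and Wang (2017) study
$$\max_T\ \sum_{i<j}w_{ij}\,(n-|T_{ij}|).\tag{similarity-HC}$$
For dissimilarity weights, Cohen-Addad et al. (2018) study
$$\max_T\ \sum_{i<j}w_{ij}\,|T_{ij}|.\tag{dissimilarity-HC}$$

Average-linkage guarantees $\frac13$ of the first optimum and $\frac23$ of the second, and so does a random tree. Charikar, Chatziafratis and Niazadeh (2019) gave instances on which average-linkage does no better. They also gave algorithms with ratios $0.336379$ and $0.667078$. The first rounds a semidefinite program (SDP) with spreading constraints. The second peels off heavy vertices and then solves the Max-Cut SDP.

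These gains are small, and spreading constraints are linear. One may therefore hope that a well-chosen linear program achieves as much.

**Our Contributions.** We work in the standard model of LP relaxations, where the constraints are arbitrary but the weights enter only through the objective (Section 2). Our main result extends the barriers $\frac13$ and $\frac23$ from average-linkage to every small LP (Theorem 3.1).

> *Fix a small $\epsilon>0$ and let $n$ be large. An LP relaxation with ratio $\frac13+\epsilon$ for similarity-HC, or $\frac23+\epsilon$ for dissimilarity-HC, needs $\exp(n^{c\epsilon/\log(1/\epsilon)})$ inequalities.*

Our second result shows that this dependence on $\epsilon$ is the right one (Theorem 4.2).

> *In the same range of parameters, both ratios are attained by explicit LP relaxations with $\exp(n^{C\epsilon/\log(1/\epsilon)})$ inequalities.*

Here $c$ and $C$ are positive absolute constants.

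The lower bound meets an obstacle specific to these objectives. The usual way to pass from Sherali–Adams gaps to arbitrary LPs hides a small instance among many unused variables (Chan et al., 2016; Kothari, Meka and Raghavendra, 2017). In HC this destroys the gap. If all weight lies on $o(n)$ points, an almost perfect similarity tree puts them in one cluster. An almost perfect dissimilarity tree peels them off first, as in the example that motivates the second algorithm of Charikar et al. A hard instance must therefore occupy essentially all the points.

We prove a lifting lemma that needs no unused points. It asks instead that the Sherali–Adams solution have few nonzero Fourier coefficients. We then construct such a solution. The construction avoids Gaussian rounding, whose square-root loss would put $\epsilon^2$ in the exponent.

**Further Related Work.** The ratio for similarity-HC has since been raised to $0.4246$ (Ahmadian et al., 2020) and $0.585$ (Alon, Azar and Vainstein, 2020). For dissimilarity-HC it has been raised to $0.716$ (Rahgoshay and Salavatipour, 2021) and $0.74$ (Naumov, Yaroslavtsev and Avdiukhin, 2021). All of these algorithms use SDPs. Ratios close to $1$ are excluded by reductions from Small Set Expansion (Ahmadian et al., 2020) and Unique Games (Chatziafratis, Gupta and Lee, 2020).

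Roy and Pokutta (2016) study formulation size for Dasgupta's minimization objective. A multiplicative gap for that cost does not by itself give a gap for its complement. We know of no earlier LP size lower bound at the ratios considered here.

For Max-Cut, LPs of size $\exp(n^{\gamma(\epsilon)})$ cannot reach $\frac12+\epsilon$, for some $\gamma(\epsilon)>0$ (Charikar, Makarychev and Makarychev, 2009; Kothari et al., 2017). Subexponential LPs do beat $\frac12$, as Hopkins, Schramm and Trevisan (2020) showed by building on O'Donnell and Schramm (2019).

Brown-Cohen and Raghavendra (2020) dispense with unused variables for random constraint satisfaction problems, but their bound is trivial for two-variable constraints. Pelleriti and Pokutta (2026) prove exponential bounds for fixed systems of three-variable equations. Theorem 4.2 shows that exponential bounds are false at our thresholds. We credit individual techniques where they are used.

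## 2 Notations and Basics

**Notations.** We scale the weights to sum to $1$, and write $w(X)$ for the weight inside a set $X$. The two objectives are normalized as
$$\mathrm{dis}_w(T)=\sum_{i<j}w_{ij}\frac{|T_{ij}|}{n},\qquad \mathrm{sim}_w(T)=1-\mathrm{dis}_w(T).$$
$\mathrm{OPT}$ is the normalized optimum. We set $\alpha_0=\frac13$ for similarity-HC and $\alpha_0=\frac23$ for dissimilarity-HC. Throughout, $\epsilon$ is below a small absolute constant and $n$ is sufficiently large in terms of $\epsilon$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute, and $o(1)$ refers to $n\to\infty$.

**Observation 1** (Dasgupta, 2016; Moseley and Wang, 2017). *On the uniform clique every tree has $\mathrm{sim}=\frac{n-2}{3n}$. If a set is split recursively at random, a given third point of it lies in $T_{ij}$ with probability $\frac23$. Hence $\mathrm{OPT}\ge\alpha_0-O(1/n)$ on every instance.*

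Both facts hold because a binary tree separates exactly one point of each triple first.

**LP relaxations.** A *relaxation* for $n$ points consists of a polyhedron $\mathcal P$, a point $p_T\in\mathcal P$ for every tree, and an affine function $\Phi_w$ for every instance. We require that $\Phi_w(p_T)$ be the value of $T$ on $w$. The *size* is the number of inequalities defining $\mathcal P$, and equations are free. We write $\mathrm{LP}(w)=\sup_{\mathcal P}\Phi_w$. The relaxation has *ratio* $\alpha$ if $\mathrm{OPT}(w)\ge\alpha\,\mathrm{LP}(w)$ for all $w$.

As in Yannakakis (1991), we use Farkas' lemma. If $\mathrm{LP}(w)\le c$, then on $\mathcal P$ the function $c-\Phi_w$ is a nonnegative combination of the constant $1$ and the slacks of the inequalities.

**Hypercontractivity** (O'Donnell, 2014, Chapter 9). Let $f$ be a function on the uniform Boolean cube, let $f^{\le k}$ be its part of degree at most $k$, and let $p\ge2$. Then
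$$\|f^{\le k}\|_p\le p^{k/2}\|f^{\le k}\|_2,\qquad \|f^{\le k}\|_2\le p^{k/2}\|f\|_{p/(p-1)}.\tag{1}$$

## 3 Tight Instances for Linear Programs

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. For every sufficiently small $\epsilon>0$ and all $n\ge n_0(\epsilon)$, there is an unweighted graph on $n$ points, of maximum degree $\epsilon^{-O(1)}$, such that for both objectives:*

1. *Every tree has value within $6\epsilon$ of $\alpha_0$.*
2. *Every LP relaxation of size at most $\exp(n^{c\epsilon/\log(1/\epsilon)})$ has value above $1-3\epsilon$ on a $1-o(1)$ fraction of the relabelings of the graph.*

The ratio of such a relaxation is at most $(\alpha_0+6\epsilon)/(1-3\epsilon)<\alpha_0+9\epsilon$. Rescaling $\epsilon$ gives the lower bound in the introduction.

In this section we use the parameters
$$m=\lceil\log_2(1/\epsilon)\rceil,\qquad N=\lfloor n/2^m\rfloor,\qquad d=\lceil\epsilon^{-6}\rceil,$$
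$$\ell=\Big\lfloor\frac{\log N}{200\log d}\Big\rfloor,\qquad L=\lfloor\ell/12\rfloor,\qquad D=\lfloor e^{\epsilon L/50}\rfloor.$$
They satisfy
$$d^{2\ell}\le N^{1/100},\qquad D^{2m+1}\le N^{1/50},\qquad D=n^{\Theta(\epsilon/\log(1/\epsilon))}.\tag{2}$$

### 3.1 A graph on which all trees are alike

**Construction of the tight instance.** Let $\Gamma=\{\pm1\}^m$, with coordinatewise multiplication. Take a graph $G$ on $[N]$, whose vertices we call *sites*, and a label $b_e\in\Gamma$ for each edge. The datapoints are the pairs $(v,a)\in[N]\times\Gamma$, together with fewer than $2^m$ isolated points. For each edge $uv$ of $G$ and each $a\in\Gamma$, join $(u,a)$ to $(v,ab_{uv})$. Let $w$ be the uniform weighting of these pairs.

Call a subgraph of $G$ *small* if it has at most $D^2$ edges. The next two lemmas are proved in Appendix A, and they give the first part of the theorem.

**Lemma 3.2.** *One can choose $G$ and $b$ so that:*

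- (G1) *$G$ has maximum degree at most $d^2$ and girth greater than $2\ell+1$.*
- (G2) *Every small subgraph $H$ has $|E(H)|-|V(H)|\le|E(H)|/(2\ell)$.*
- (G3) *Every set $X$ of datapoints has $\big|w(X)-(|X|/n)^2\big|\le\epsilon^2$.*

**Lemma 3.3.** *Under* (G3), *every tree has $|\mathrm{sim}_w(T)-\frac13|\le6\epsilon$.*

### 3.2 A Sherali–Adams solution with few Fourier coefficients

Let $\Omega=\Gamma^N$, with the uniform measure. Its characters are indexed by tuples $A=(A_1,\dots,A_m)$ of sets of sites:
$$\chi_A(x)=\prod_{i=1}^m\prod_{v\in A_i}x_v^i,\qquad \operatorname{supp}A=\bigcup_iA_i.$$

**Proposition 3.4.** *For every labeling $b':E(G)\to\Gamma$ there is a linear functional $\Lambda$ on the functions $\Omega\to\mathbb R$ such that:*

- (P1) *$\Lambda(1)=1$, and $\Lambda(f)\ge0$ for every $f\ge0$ that depends on at most $D$ sites. Moreover, $\Lambda(\chi_A)=0$ if $|\operatorname{supp}A|>D$.*
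- (P2) *$\Lambda(x_u^ix_v^i)=(1-\epsilon)\,b'^{\,i}_{uv}$ for every edge $uv$ and every $i$.*
- (P3) *If $|J|\le D$ and $1\le j\le D$, then at most $N^{0.9j}$ sets of size $j$ have the form $(\operatorname{supp}A)\setminus J$ with $\Lambda(\chi_A)\ne0$.*

Put $\rho=1-\epsilon$. If $G$ were a tree, we could give its edges independent signs of mean $\rho$. The product of the signs on an edge set $F$ would then have mean $\rho^{|F|}$. We modify these moments so that they vanish exactly when $F$ contains a long unbranched path. This prevents distant cycles from affecting the local distributions.

The modification is an inclusion–exclusion in the spirit of Goulden and Jackson (1979). We thin it out using local minima of a coloring, a device familiar from Cole and Vishkin (1986).

**Tagged paths.** Let $r=\lceil\epsilon^{-2}\rceil$. Greedily color the edges of $G$ with $1,\dots,K$, where $K$ depends only on $\epsilon$, so that no path of $2r+1$ edges repeats a color. Such a path is an *anchor* if its middle edge has the least color on it. A path of $L$ edges is *tagged* if it begins or ends with an anchor. We need two facts.

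- (T1) *Every path of $2L$ edges contains a tagged path that avoids its endpoints.* Start at a central edge, and repeatedly move to the least color within $r$ positions. This stops within $rK$ positions of the center, at the middle of an anchor. Extend the anchor toward the farther endpoint. There is room because $L\gg rK$.
- (T2) *A path or cycle with $s\ge L$ edges contains at most $2s/r$ tagged paths.* The middles of its anchors are more than $r$ positions apart, and each anchor can be extended in at most two directions.

For a family $\mathcal S$ of tagged paths, let $U(\mathcal S)$ be the union of their edge sets. Let $\mathrm{End}(\mathcal S)$ consist of their first and last edges. The family is *admissible* if $U(\mathcal S)$ has maximum degree at most two. For $F\subseteq E(G)$ define
$$\omega(F)=\sum_{\substack{\mathcal S\text{ admissible}\\ \mathrm{End}(\mathcal S)\subseteq F}}(-1)^{|\mathcal S|}\rho^{|F\cup U(\mathcal S)|}.$$
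Only the empty family contributes when $|F|\le1$. Thus $\omega(\emptyset)=1$ and $\omega(\{e\})=\rho$.

Call a subgraph $H$ *convex* if it contains every path of $G$ that has at most $L$ edges and both endpoints in $H$. Convex subgraphs are induced. If $H$ is convex and $\mathrm{End}(\mathcal S)\subseteq E(H)$, then $U(\mathcal S)\subseteq E(H)$.

**Lemma 3.5.** *Let $H$ be small and convex.*

1. *If $F\subseteq E(H)$ contains a path of $2L$ edges whose interior vertices have degree two in $H$, then $\omega(F)=0$.*
2. *There is a distribution $\nu$ on $\{\pm1\}^{E(H)}$ with $\mathbb E_\nu\prod_{e\in F}z_e=\omega(F)$ for all $F\subseteq E(H)$.*

*Proof.* For the first part, (T1) gives a tagged path $P\subseteq F$ all of whose vertices have degree two in $H$. Every family in the sum lies in $H$, so inserting or deleting $P$ preserves admissibility. It also preserves the condition $\mathrm{End}(\mathcal S)\subseteq F$ and the set $F\cup U(\mathcal S)$. The terms therefore cancel in pairs.

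For the second part, start with independent signs $z_e$ of mean $\rho$, and put
$$\psi_0(z)=\frac{\rho(1+z)}{1+\rho z},\qquad \psi_1(z)=\frac{\rho z}{1+\rho z}.$$
Then $\mathbb E\psi_0=\mathbb E[z\psi_0]=\mathbb E[z\psi_1]=\rho$ and $\mathbb E\psi_1=0$. Summing over the admissible families contained in $H$, define
$$\Psi(z)=\sum_{\mathcal S}(-1)^{|\mathcal S|}\prod_{e\in U(\mathcal S)\setminus\mathrm{End}(\mathcal S)}\psi_0(z_e)\prod_{e\in\mathrm{End}(\mathcal S)}\psi_1(z_e).$$
The four identities give $\mathbb E[\Psi\prod_{e\in F}z_e]=\omega(F)$. So $\Psi$ is the density we want, provided it is nonnegative.

We have $|\psi_0|\le e^{-\epsilon/2}$ and $|\psi_1|\le e^{-\epsilon/2}/\epsilon$. Each term of $\Psi$ factors over the components of $U(\mathcal S)$. A component $Q$ is a path or cycle with $s\ge L$ edges. By (T2), at most $2^{2s/r}$ families have union $Q$, and each has at most $4s/r$ end edges. Their terms have total absolute value at most
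$$e^{-\epsilon s/2}(2/\epsilon^2)^{2s/r}\le e^{-\epsilon s/4}.$$

Since the girth exceeds $2L$, we can specify $Q$ by its first vertex, every $L$-th vertex after that, and its last vertex. Thus $H$ contains at most $(2D^2)^{3s/L}\le e^{\epsilon s/8}$ choices of $Q$ with $s$ edges. It follows that
$$|\Psi-1|\le\exp\Big(\sum_{s\ge L}e^{-\epsilon s/8}\Big)-1=o(1).\qquad\square$$

**Closures.** Next we locate the sets $F$ with $\omega(F)\neq0$. We use a closure argument of the kind in Benabbas et al. (2012). As in Charikar, Makarychev and Makarychev (2009), sparsity supplies the long unbranched paths. Let
$$\phi(H)=|E(H)|-|V(H)|-|E(H)|/\ell.$$
For a set $J$ of at most $D^{3/2}$ sites, let $\mathrm{cl}(J)$ maximize $\phi$ among the small subgraphs containing $J$. For $H=\mathrm{cl}(J)$, comparison with the edgeless graph on $J$ and (G2) give
$$-|J|\le\phi(H)\le-|E(H)|/(2\ell).$$
Hence $H$ has at most $2\ell|J|$ edges and $3\ell|J|$ vertices.

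The closure is convex. Otherwise we could add a path of at most $L$ new edges that meets $H$ exactly in its endpoints. The result would be small, and $\phi$ would grow by at least $1-L/\ell>0$.

Write $\partial F$ for the set of vertices of odd degree in $F$.

**Lemma 3.6.** *Let $|J|\le D$, let $H=\mathrm{cl}(J)$, and let $S$ be a set of $j\le D$ sites. Suppose that $F_1,\dots,F_m$ satisfy $|F_i|\le2\ell D$, $\omega(F_i)\ne0$ and $\partial F_i\subseteq V(H)\cup S$. Then $\bigcup_iF_i$ has at most $\ell j$ edges outside $H$.*

*Proof.* Together, $H$, $S$ and the $F_i$ have at most $8m\ell D\le D^{3/2}$ vertices. Their closure is a small convex subgraph containing all of them. Let $H'$ be a minimal subgraph with these properties. Call a vertex of $H'$ *free* if it is outside $V(H)\cup S$. Each $F_i$ has even degree at every free vertex.

No free vertex has degree at most one in $H'$. The $F_i$ would avoid it, and deleting it would preserve convexity.

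Nor does $H'$ contain a path of $2L$ edges whose interior vertices are free and of degree two. Each $F_i$ would contain all or none of this path, and hence none by Lemma 3.5. We could then delete its interior. Convexity would be preserved, because a path of $H'$ between remaining vertices that enters this interior has at least $2L$ edges.

Let $H'$ have $e$ edges and $v$ vertices outside $H$. Divide these edges into $t$ maximal paths whose interior vertices are free and of degree two. By the preceding paragraph and the girth bound, none closes into a cycle, and each has fewer than $2L\le\ell/6$ edges. So $t\ge6e/\ell$.

There are $e-t$ free vertices of degree two, and at most $2t/3$ of larger degree. Therefore
$$e-v\ge t/3-j\ge2e/\ell-j.$$
On the other hand, $\phi(H')\le\phi(H)$ says that $e-v\le e/\ell$. Hence $e\le\ell j$. $\square$

*Proof of Proposition 3.4.* For a set $I$ of sites, define
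$$\mu_i(I)=\sum_{F:\ \partial F=I,\ |F|\le2\ell D}\omega(F)\prod_{e\in F}b'^{\,i}_e.$$
Set $\Lambda(\chi_A)=\prod_i\mu_i(A_i)$ if $|\operatorname{supp}A|\le D$, and $\Lambda(\chi_A)=0$ otherwise.

**(P1).** Lemma 3.6 with $J=S=\emptyset$ gives $\mu_i(\emptyset)=1$. Now let $|J|\le D$ and $H=\mathrm{cl}(J)$. On $\{\pm1\}^{V(H)}$, consider the function
$$\xi\mapsto\sum_{F\subseteq E(H)}\omega(F)\prod_{uv\in F}b'^{\,i}_{uv}\xi_u\xi_v.$$
It equals $2^{|E(H)|}\nu(z)$ at $z_{uv}=b'^{\,i}_{uv}\xi_u\xi_v$, so it is nonnegative. By Lemma 3.6 with $S=\emptyset$, its Fourier coefficient at each $I\subseteq J$ is $\mu_i(I)$. In particular, it is a probability density. Sample the $m$ coordinates independently from these densities. On functions of the sites in $J$, the resulting expectation is $\Lambda$.

**(P2).** Apply Lemma 3.6 with $J=\emptyset$ and $S=\{u,v\}$. Every $F$ contributing to $\mu_i(S)$ has at most $2\ell$ edges. The symmetric difference of $F$ and $\{uv\}$ has even degrees and fewer edges than the girth. It is therefore empty, and $F=\{uv\}$.

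**(P3).** Let $\Lambda(\chi_A)\neq0$, $S=(\operatorname{supp}A)\setminus J$, $|S|=j$ and $H=\mathrm{cl}(J)$. Choose a contributing set $F_i$ for each $\mu_i(A_i)$. Call $v\in S$ *far* if its distance in $G$ from $V(H)\cup(S\setminus\{v\})$ exceeds $4\ell$.

A far site lies in some $A_i$, so $F_i$ contains a path from it to another site of $A_i$. The first $2\ell$ edges of this path are outside $H$, and these segments are disjoint for different far sites. By Lemma 3.6, at most $j/2$ sites are far.

Link two sites of $S$ when their distance is at most $4\ell$. Choose a root in each component that has no site within $4\ell$ of $V(H)$. A rooted component is either a single far site or has at least two sites. So there are at most $3j/4$ roots.

List the roots first. List the other sites so that each is within $4\ell$ of $V(H)$ or of an earlier site. By (G1) and (2), a non-root has at most $4\ell D\cdot d^{8\ell+2}\le N^{0.1}$ choices. The number of possible sets $S$ is at most $(j+1)N^{0.75j}N^{0.1j}\le N^{0.9j}$. $\square$

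### 3.3 Lifting without unused points

A pair $g=(\pi,\sigma)$, where $\pi$ permutes $[N]$ and $\sigma\in\Omega$, acts on $\Omega$ by $(gx)_{\pi(v)}=x_v\sigma_v$. We show that a random such symmetry makes $\Lambda$ almost nonnegative on a positive function of moderate range, however many sites it depends on. The first step is the density-restoring restriction of Göös et al. (2016) and Kothari et al. (2017), applied here to permutations.

**Lemma 3.7.** *Let $\Lambda$ satisfy* (P1) *and* (P3), *and let $f:\Omega\to[1,e^{D^2}]$. For uniformly random $g$,*
$$\mathbb P\big[\Lambda(f\circ g)<-2^{-D}\,\mathbb Ef\big]\le2^{-D/2}.$$

*Proof.* Suppose that this event $\mathcal B$ has larger probability.

**Step 1: spreading out the permutation.** A *restriction* $\mathcal R$ fixes $(\pi(v),\sigma_v)$ for all $v$ in some set $J$. Choose one that maximizes $2^{-|J|}\mathbb P[\mathcal B\mid\mathcal R]$. Comparison with the empty restriction gives $|J|\le D/2$ and $\mathbb P[\mathcal B\mid\mathcal R]\ge2^{-D/2}$.

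Write $\mathbb P^*$ and $\mathbb E^*$ for conditioning on both $\mathcal B$ and $\mathcal R$. Fixing $j$ further sites multiplies the conditional probability of $\mathcal B$ by at most $2^j$. By Bayes' rule, for sets $S\subseteq[N]\setminus J$ and $S'$ of size $j\le D$,
$$\mathbb P^*[\pi(S)=S']\le2^j\Big/\binom{N-|J|}{j}\le(4D/N)^j.\tag{3}$$

**Step 2: expanding outside $J$.** For $z\in\Gamma^J$, obtain $f_z$ from $f$ by fixing the site $\pi(v)$ to $z_v\sigma_v$ for each $v\in J$. Given $\mathcal R$, this function does not depend on $g$. For $A$ supported outside $J$, put
$$\lambda_z(A)=\Lambda\big(\mathbf 1\{x_J=z\}\chi_A\big),\qquad p_z=\Lambda\big(\mathbf 1\{x_J=z\}\big)\ge0.$$
Then
$$\Lambda(f\circ g)=\sum_z\Big(p_z\,\mathbb Ef_z+\sum_{j=1}^DX_{z,j}\Big),\qquad X_{z,j}=\sum_{|\operatorname{supp}A|=j}\lambda_z(A)\widehat{f_z}(\pi A)\chi_A(\sigma).$$

If $j\le D/2$, then (P1) applied to $\mathbf 1\{x_J=z\}(1\pm\chi_A)$ gives $|\lambda_z(A)|\le p_z$. For larger $j$ we use $|\lambda_z(A)|\le1$. This holds because the indicator is an average of signed characters and $|\Lambda(\chi)|\le1$ for every character. Denote the applicable bound, $p_z$ or $1$, by $\beta_{z,j}$.

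**Step 3: bounding one level.** Let $p=D^2$. Since $1\le f_z\le e^p$,
$$\|f_z\|_{p/(p-1)}\le\|f_z\|_\infty^{1/p}(\mathbb Ef_z)^{1-1/p}\le e\,\mathbb Ef_z.$$
A character on $j$ sites has degree at most $mj$. By (1), the squared coefficients of $f_z$ at such characters sum to at most $e^2p^{mj}(\mathbb Ef_z)^2$. Define
$$V(\pi)=\sum_{|\operatorname{supp}A|=j}\lambda_z(A)^2\widehat{f_z}(\pi A)^2.$$
By (P3), at most $N^{0.9j}$ supports contribute. Applying (3) to each of them gives
$$\mathbb E^*V\le\beta_{z,j}^2\,(4DN^{-0.1})^j\,e^2p^{mj}(\mathbb Ef_z)^2.$$

For fixed $\pi$, the variable $X_{z,j}$ is a polynomial in $\sigma$ of degree at most $mj$ and second moment $V(\pi)$. Let $a(\pi)=\mathbb P[\mathcal B\mid\pi,\mathcal R]$. Hölder's inequality and (1) give
$$\mathbb E^*\big[\,|X_{z,j}|\ \big|\ \pi\big]\le a(\pi)^{-1/p}\,p^{mj/2}\sqrt{V(\pi)}.$$
Also $\mathbb E^*[1/a]\le1/\mathbb P[\mathcal B\mid\mathcal R]\le2^{D/2}$, so $\mathbb E^*[a^{-2/p}]\le2$ by Jensen's inequality. Cauchy–Schwarz and (2) now yield
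$$\mathbb E^*|X_{z,j}|\le4\big(2D^{2m+1/2}N^{-1/20}\big)^j\beta_{z,j}\,\mathbb Ef_z\le N^{-j/40}\beta_{z,j}\,\mathbb Ef_z.$$

**Step 4: summing.** The term $p_z\mathbb Ef_z$ absorbs all levels $1\le j\le D/2$. Since $\sum_z\mathbb Ef_z\le2^{mD/2}\mathbb Ef$, the remaining levels leave
$$\mathbb E^*\Lambda(f\circ g)\ge-2N^{-D/80}\,2^{mD/2}\,\mathbb Ef\ge-2^{-D}\mathbb Ef.$$
This contradicts the definition of $\mathcal B$. $\square$

### 3.4 Analysis (Proof of Theorem 3.1)

Fix a relaxation of size at most $2^{D/4}$. By (2), this covers the size in the theorem.

**A family of trees.** For $x\in\Omega$, give the datapoint $(v,a)$ the *address* $ax_v\in\Gamma$. The tree $T^x$ first splits off the fewer than $2^m$ extra points. It then splits by the first bit of the address, then by the second, and so on. After $m$ levels it continues in an arbitrary fixed way. Each address is held by exactly $N$ points.

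For two addressed points $P,P'$, let $I_i$ indicate that their addresses differ in bit $i$. Then
$$I_1-\epsilon\ \le\ \frac{|T^x_{PP'}|}{n}\ \le\ 2^{-m}+\sum_{i=1}^m2^{1-i}I_i.\tag{4}$$

Let $w^g$ be the image of $w$ under the relabeling $(v,a)\mapsto(\pi(v),a\sigma_v)$. In $T^{gx}$, the image of $(v,a)$ has address $ax_v$. So the average of $I_i$ over the edges of $w^g$ does not depend on $g$. It equals
$$\bar I_i(x)=\mathop{\mathbb E}_{uv\in E(G)}\frac{1-b^i_{uv}x_u^ix_v^i}{2}.$$

For similarity-HC, take $\Lambda$ from Proposition 3.4 with $b'=b$, and put $s=1-2^{-m}-\sum_i2^{1-i}\bar I_i$. For dissimilarity-HC, take $b'=-b$ and $s=\bar I_1-\epsilon$. In both cases (4) shows that $T^{gx}$ has value at least $s(x)$ on $w^g$. Also $\Lambda(s)\ge1-2\epsilon$ by (P2). Thus $h=1-3\epsilon-s$ satisfies
$$h\le2,\qquad\Lambda(h)\le-\epsilon.\tag{5}$$

**The certificate.** Let $q_1,\dots,q_R$ be the following nonnegative functions of $x\in\Omega$: the constant $1$, the slacks of the LP at $p_{T^x}$, and the slacks in (4) for all pairs. They do not depend on $g$, and $R\le2\cdot2^{D/4}$. Discard those that vanish identically, and scale the rest to have mean $1$.

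If $\mathrm{LP}(w^g)\le1-3\epsilon$, then Farkas' lemma gives
$$h=\sum_ic_i\,(q_i\circ g),\qquad c_i\ge0,\qquad\sum_ic_i=\mathbb Eh\le2.\tag{6}$$
We show that (6) is impossible for most $g$.

**Truncation.** At most $B=(2^mN)^D$ characters have nonzero value under $\Lambda$. Hence $|\Lambda(u)|\le B\,\mathbb E|u|$ for every function $u$. Put $q_i'=\min(q_i,2^DB)$.

The functions $1+Dq_i'$ take values in $[1,e^{D^2}]$ and have mean at most $1+D$. By Lemma 3.7, all but an $R2^{-D/2}=o(1)$ fraction of the $g$ satisfy
$$\Lambda(q_i'\circ g)\ge-2/D\quad\text{for every }i.$$

Suppose that (6) holds for such a $g$. The remainder $u=h-\sum_ic_i(q_i'\circ g)$ takes values in $[0,2]$. By Markov's inequality, its support has measure at most $R/(2^DB)$. Therefore
$$\Lambda(h)\ge-4/D-2R\,2^{-D}=-o(1),$$
which contradicts (5).

So $\mathrm{LP}(w^g)>1-3\epsilon$ for a $1-o(1)$ fraction of the $g$. Composing the relaxation with a fixed permutation of the datapoints gives a relaxation of the same size. Averaging over that permutation proves the claim for a uniformly random relabeling. $\square$

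## 4 Beating Average-Linkage with Linear Programs

### 4.1 LP relaxations for the two objectives

For $3\le k\le n$, let $\mathcal C_k$ be the set of symmetric $n\times n$ matrices whose principal $k\times k$ submatrices are all convex combinations of matrices $xx^\top$ with $x\in\{\pm1\}^k$. With the convex coefficients as variables, $\mathcal C_k$ needs at most $(2n)^k$ inequalities.

Both relaxations have variables $M\in\mathcal C_k$ and $y_{ij}\in[0,1]$, where $y_{ij}$ stands for $|T_{ij}|/n$. For similarity-HC, we maximize $\sum w_{ij}(1-y_{ij})$ subject to
$$\sum_{i,j}M_{ij}\le1,\qquad y_{ij}\ge\frac{1-M_{ij}}4.\tag{SIM-LP}$$
For dissimilarity-HC, we add nonnegative variables $\zeta,z_i,u_i$ and maximize $\sum w_{ij}y_{ij}$ subject to
$$\begin{gathered}\sum_iz_i=\zeta n,\qquad\sum_iu_i\le\frac{\zeta n}{12},\\ 1-y_{ij}\ge\zeta-u_i-u_j,\qquad 12(1-y_{ij})\ge\frac{1+M_{ij}}2-z_i-z_j.\end{gathered}\tag{DIS-LP}$$

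The first program extracts a bisection from the leaf order, following Alon et al. (2020). The second linearizes the "peel, then cut" description of a tree used by Charikar et al. (2019).

**Proposition 4.1.** *Both programs are relaxations.*

*Proof.* Fix $T$ and set $y_{ij}=|T_{ij}|/n$.

For (SIM-LP), place the leaves around a cycle in their left-to-right order. Let $x$ be $+1$ on a uniformly random arc of $\lfloor n/2\rfloor$ leaves and $-1$ elsewhere, and let $M=\mathbb E[xx^\top]$. Then $(\sum_ix_i)^2\le1$. Each end of the arc falls between $i$ and $j$ with probability at most $y_{ij}$. Hence $(1-M_{ij})/2\le2y_{ij}$.

For (DIS-LP), let $X$ be the smallest cluster with more than $11n/12$ points. Set $\zeta=1-|X|/n<\frac1{12}$, $z_i=\mathbf 1\{i\notin X\}$ and $u_i=\zeta z_i$. Let $M=xx^\top$, where $x$ is $+1$ on one child of $X$ and $-1$ elsewhere. The last two constraints are trivial unless $i,j\in X$. In that case $1-y_{ij}\ge\zeta$. If moreover $x_i=x_j$, then $i$ and $j$ share a child of $X$, and $1-y_{ij}\ge\frac1{12}$. $\square$

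**Theorem 4.2.** *For every sufficiently small $\epsilon>0$ and all $n\ge n_0(\epsilon)$, there is $k=n^{O(\epsilon/\log(1/\epsilon))}$ for which* (SIM-LP) *has ratio $\frac13+\epsilon$ and* (DIS-LP) *has ratio $\frac23+\epsilon$. Both have size $\exp(n^{O(\epsilon/\log(1/\epsilon))})$.*

### 4.2 Analysis (Proof of Theorem 4.2)

Set
$$\delta=\epsilon^{1/4},\qquad\eta=240\epsilon,\qquad\kappa=16\eta,\qquad q=\frac{\log(1/\delta)}{8\kappa},\qquad k=\lceil n^{11/q}\rceil.$$
Since $1/q=\Theta(\epsilon/\log(1/\epsilon))$, the size is as claimed. We treat the objectives together, with $s=+1$ for similarity-HC and $s=-1$ for dissimilarity-HC.

**Case 1:** $\mathrm{OPT}\ge\alpha_0+\epsilon$. The ratio follows from $\mathrm{LP}\le1$.

**Case 2:** $\mathrm{OPT}<\alpha_0+\epsilon$. We prove that $\mathrm{LP}\le1-4\epsilon$. By Observation 1, the ratio is then at least $(\alpha_0-o(1))(1+4\epsilon)\ge\alpha_0+\epsilon$.

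For a set $U$ of points, let $w'$ be the weights inside $U$, rescaled to sum to $1$. Let $P$ be the random walk with these weights. Let $\pi$ be its stationary distribution, proportional to the degrees and extended by zero outside $U$. Our first lemma, proved in Appendix B, turns the absence of a good tree into a spectral bound.

**Lemma 4.3.** *In Case 2 there is a set $U$ with $w(U)\ge0.9$ such that $0<\pi_i\le3/n$ on $U$ and $\sum_{i=1}^n|\pi_i-1/n|\le0.24$. Moreover, all eigenvalues of $Q=sP$ are at most $\delta$, apart from a simple eigenvalue $1$ when $s=+1$.*

Suppose that some feasible point has value above $1-4\epsilon$. For (SIM-LP) this gives $\mathbb E_{w'}y_{ij}\le5\epsilon$, and hence $\mathbb E_{w'}(1-M_{ij})\le20\epsilon$.

For (DIS-LP) it gives $\mathbb E_{w'}(1-y_{ij})\le5\epsilon$. Since $\pi_i\le3/n$, we have $\mathbb E_{w'}(u_i+u_j)\le\zeta/2$ and $\mathbb E_{w'}(z_i+z_j)\le6\zeta$. The third constraint yields $\zeta\le10\epsilon$, and the fourth then yields $\mathbb E_{w'}(1+M_{ij})\le240\epsilon$. For both objectives, therefore,
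$$\mathbb E_{w'}(1-sM_{ij})\le\eta.\tag{7}$$

We follow this correlation along a continuous-time walk on $U$. Let $\Pi=\mathbf 1\pi^\top$ if $s=+1$, and $\Pi=0$ otherwise. Define
$$H_t=e^{t(Q-I)},\qquad K_t=H_t-\Pi,\qquad c(t)=\sum_{i,j\in U}\pi_iK_t(i,j)M_{ij}.$$
The operators $K_t$ are self-adjoint in $L^2(\pi)$ and satisfy $K_tK_{t'}=K_{t+t'}$. Their absolute row sums are at most $2$.

The next two lemmas give incompatible rates of decay for $c(t)$. The first is the star argument of O'Donnell and Schramm (2019), in the doubling form of Hopkins et al. (2020).

**Lemma 4.4.** *If $t\ge1$ is a power of two, then $c(t)\ge\frac12(1-2\eta)^t-\frac{16t}{k-1}$.*

*Proof.* Let $a$ be a nonzero vector. Sample $k$ indices independently with probabilities proportional to $|a_i|$, and attach to each the sign of $a_i$. The quadratic form of $M$ at the signed sum of these samples is nonnegative, since $M\in\mathcal C_k$. Taking expectations gives
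$$a^\top Ma\ge-\frac{(\sum_i|a_i|)^2}{k-1}.\tag{8}$$
For $\lambda\in[0,1]$, apply (8) to row $i$ of $K_t-\lambda K_0$, and average over $i\sim\pi$. Self-adjointness gives
$$c(2t)-2\lambda c(t)+\lambda^2c(0)\ge-\frac{16}{k-1}.\tag{9}$$

If $s=-1$, then $c(0)=1$. If $s=+1$, the balance constraint and Lemma 4.3 give
$$c(0)=1-\pi^\top M\pi\ge1-n^{-2}-2(0.24)\ge\tfrac12.$$

For all signs $\sigma,\sigma'$, matrices in $\mathcal C_3$ satisfy
$$1-\sigma\sigma'M_{il}\le(1-\sigma M_{ij})+(1-\sigma'M_{jl}).$$
By (7), a stationary walk $i_0,\dots,i_r$ therefore has $\mathbb E(1-s^rM_{i_0i_r})\le r\eta$. Averaging over a Poisson $r$ of mean $1$ gives $c(1)\ge c(0)-\eta\ge(1-2\eta)c(0)$.

Now use (9) with $\lambda=(1-2\eta)^t$. By induction over the powers of two,
$$c(t)\ge(1-2\eta)^tc(0)-\frac{16(t-1)}{k-1}.\qquad\square$$

The usual $L^2$ estimate bounds $c(t)$ only after time of order $\log n$. That would lose the factor $\log(1/\epsilon)$ in the theorem. We recover it by working in $L^p$ with $p$ close to $1$.

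**Lemma 4.5.** *For all $t\ge0$, we have $|c(2t)|\le2n^{1/q}e^{-\kappa t/2}+\delta^{-1}e^{-t/2}$.*

*Proof.* Let $p=q/(q-1)$ and $a^{\langle\gamma\rangle}=\operatorname{sign}(a)|a|^\gamma$. Appendix B verifies the following variant of the Stroock–Varopoulos inequality, for all real $a,b$:
$$a^{\langle p-1\rangle}b+ab^{\langle p-1\rangle}\le(1-\kappa)\big(|a|^p+|b|^p\big)+\frac{\kappa}{2\delta}\,a^{\langle p/2\rangle}b^{\langle p/2\rangle}.\tag{10}$$

Norms and inner products below are taken with respect to $\pi$. Let $g$ have support of measure at most $\delta$, and put $f=g^{\langle p/2\rangle}$. Lemma 4.3 and Cauchy–Schwarz give
$$\langle f,Qf\rangle\le\delta\|f\|_2^2+(\mathbb E_\pi f)^2\le2\delta\|g\|_p^p.$$
Averaging (10) over the edges, with $a=g_i$ and $b=sg_j$, we obtain
$$\langle g^{\langle p-1\rangle},(Q-I)g\rangle\le-\frac\kappa2\|g\|_p^p.\tag{11}$$

Fix $i\in U$ and let $h_t=H_t(\mathbf 1_i/\pi_i)$, so that $\|h_t\|_1\le1$. Write $h_t=\bar h_t+g_t$, where $\bar h_t$ is $h_t$ clipped to $[-1/\delta,1/\delta]$. The support of $g_t$ has measure at most $\delta$.

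On that support $\bar h_t=\operatorname{sign}(g_t)/\delta$, while $|Q\bar h_t|\le1/\delta$ everywhere. So $\langle g_t^{\langle p-1\rangle},(Q-I)\bar h_t\rangle\le0$. Together with (11), this gives
$$\frac{d}{dt}\|g_t\|_p^p=p\,\langle g_t^{\langle p-1\rangle},(Q-I)h_t\rangle\le-\frac{p\kappa}2\|g_t\|_p^p.$$
Hence $\|g_t\|_1\le\|g_t\|_p\le\pi_i^{-1/q}e^{-\kappa t/2}$.

By Lemma 4.3, $K_t$ has norm at most $e^{-(1-\delta)t}$ on $L^2$. Its norm on $L^1$ is at most $2$. Therefore
$$\sum_j|K_{2t}(i,j)|=\|K_th_t\|_1\le2\pi_i^{-1/q}e^{-\kappa t/2}+\delta^{-1}e^{-t/2}.$$
Average over $i\sim\pi$, using $|M_{ij}|\le1$ and $\sum_i\pi_i^{1-1/q}\le n^{1/q}$. $\square$

To finish, choose a power of two $t$ with $n^{1/q}\le e^{\eta t}\le n^{2/q}$. Since $k\ge n^{11/q}$, Lemma 4.4 gives
$$c(2t)\ge\tfrac12e^{-5\eta t}-\frac{32t}{k-1}=\big(\tfrac12-o(1)\big)e^{-5\eta t}.$$
Lemma 4.5 gives $c(2t)\le2e^{-7\eta t}+\delta^{-1}e^{-t/2}=o(e^{-5\eta t})$. This contradiction settles Case 2. $\square$

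**Remark.** The analysis uses $\mathcal C_k$ only through $\mathcal C_3$ and (8). It therefore also applies to the polynomial-size SDPs in which $M\in\mathcal C_3$ is positive semidefinite. For a small fixed $\epsilon$, the ratio $\alpha_0+\epsilon$ thus takes polynomial size with an SDP and size $\exp(n^{\Omega(1)})$ with an LP.

## 5 Conclusion - Discussion

For both objectives, average-linkage has asymptotically the best worst-case ratio available to LP relaxations of size $\exp(n^{o(1)})$. The SDPs of Charikar, Chatziafratis and Niazadeh therefore cannot be exchanged for a small LP relaxation. This statement does not cover combinatorial algorithms, or LPs whose constraints are chosen after seeing the weights.

Two questions remain. We determine the exponent only up to an absolute constant, and the sharp constants may differ between the objectives. It is also open what ratio the best polynomial-size SDP achieves for either of them.

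## A Deferred Proofs of Section 3

*Proof of Lemma 3.2.* Draw $dN$ independent uniform triples $(u,v,b)\in[N]^2\times\Gamma$, each giving a labeled edge. We check the three properties and prune along the way.

**(G3).** Fix $X\subseteq[N]\times\Gamma$. For one triple, the fraction of its $2^m$ pairs lying in $X$ has mean $(|X|/(2^mN))^2$. By Hoeffding's inequality, the average over all triples deviates from this by more than $\epsilon^2/2$ with probability at most $2e^{-dN\epsilon^4/2}$. There are at most $2^{2N/\epsilon}$ sets $X$. With probability $1-o(1)$, none of them deviates.

**(G2).** If a small subgraph violates (G2), so does one of its components. Deleting leaves preserves the violation. So consider a connected graph of minimum degree at least two, with $e\le D^2$ edges and $e-k$ vertices, where $k\ge1$ and $e<2\ell k$.

Such a graph subdivides a multigraph of minimum degree at least three, which has at most $3k$ edges. Listing the endpoints and lengths of those edges shows that there are at most $e^{9k}$ isomorphism types. Each type has at most $N^{e-k}(2d/N)^e$ expected copies. By (2), the expected number of violating graphs is at most
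$$\sum_{e\le D^2}\ \sum_{k\ge1}\Big(\frac{D^{18}(2d)^{2\ell}}N\Big)^k=o(1).$$

**(G1).** Count loops and parallel pairs as cycles. The expected number of edges on cycles of length at most $2\ell+1$ is at most $\sum_{j\le2\ell+1}j(2d)^j=o(N)$. A given edge meets at most $4d$ others in expectation. So it touches a site with more than $d^2$ incident edges with probability at most $4/d$.

Delete the edges of both kinds. With probability at least $\frac12-o(1)$, they form a fraction at most $8/d+o(1)<\epsilon^2/4$ of all edges. This ensures (G1), preserves (G2), and changes each $w(X)$ by less than $\epsilon^2/4$. The extra isolated points change $|X|/n$ by $o(1)$, so (G3) holds as well. $\square$

*Proof of Lemma 3.3.* Let $\mathcal X_t$ be the partition into maximal clusters of size at most $t$. The level decomposition of Charikar et al. (2019) reads
$$\mathrm{sim}_w(T)=\frac1n\sum_{t=1}^{n-1}\sum_{X\in\mathcal X_t}w(X).$$
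Fix $t$. We compare $\sum_Xw(X)$ with $\sum_X(|X|/n)^2$.

At most $1/\epsilon$ clusters have size at least $\epsilon n$. By (G3), their contributions to the two sums differ by at most $\epsilon$.

The other clusters contribute at most $\epsilon$ to the second sum. Pack them into at most $1/\epsilon+1$ groups, each of at most $2\epsilon n$ points. Applying (G3) to the groups, their contribution to the first sum is at most $2\epsilon+\epsilon^2(1/\epsilon+1)\le4\epsilon$. So the two sums differ by at most $5\epsilon$.

For the uniform clique, the corresponding sums differ by $O(1/n)$. Observation 1 completes the proof. $\square$

## B Deferred Proofs of Section 4

*Proof of Lemma 4.3.* Let $W$ be the symmetric matrix with zero diagonal and $W_{ij}=w_{ij}/2$, so that its entries sum to $1$. In this proof $d=W\mathbf 1$ is the degree vector.

**Step 1: testing with one cut.** Let $a\mathbf 1+f\in[0,1]^n$, where $\sum_if_i=0$. Put each point $i$ on the left independently with probability $p_i=a+f_i$. Then split each nonempty side recursively at random. By Observation 1, the expected value of $\mathrm{sim}_w$ is, up to $O(1/n)$,
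$$\Big(1-\frac{2a}3\Big)p^\top Wp+\frac{1+2a}3(\mathbf 1-p)^\top W(\mathbf 1-p)=\frac13+\frac{4a-2}3\,d^\top f+\frac43f^\top Wf.$$
The assumption of Case 2 therefore implies
$$s\big[(4a-2)\,d^\top f+4f^\top Wf\big]\le4\epsilon.\tag{12}$$

Let $\tau=\sum_i|d_i-1/n|$. Take $a=\frac12+\frac s4$. Let $f$ be $\tau/32$ times the vector $(\operatorname{sign}(d_i-1/n))_i$ with its mean subtracted. Then $d^\top f=\tau^2/32$ and $|f_i|\le\tau/16\le\frac18$. So (12) gives $\tau^2/64\le4\epsilon$, that is, $\tau\le16\sqrt\epsilon$.

Put $B=s(W-dd^\top)$, which satisfies $B\mathbf 1=0$. Every $g\in[-1,1]^n$ is a constant plus $4f$, where $\sum_if_i=0$ and $|f_i|\le\frac12$. Such an $f$ has $|d^\top f|\le\tau/2$. By (12) with $a=\frac12$,
$$g^\top Bg=16f^\top Bf\le16\epsilon+4\tau^2=O(\epsilon).\tag{13}$$

**Step 2: a diagonal bound.** We use the clipping argument of Charikar and Wirth (2004). Let $\beta$ be the maximum of $\sum_{i,j}B_{ij}X_{ij}$ over positive semidefinite $X$ with all $X_{ii}\le1$. Let $\xi$ be a centered Gaussian vector whose covariance is an optimal $X$, and clip its entries to $[-\theta,\theta]$.

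Clipping moves each entry by at most $\sqrt3/\theta$ in $L^2$, because $\mathbb E\xi_i^4\le3$. So it changes each $\mathbb E\xi_i\xi_j$ by $O(1/\theta)$. Since $\sum_{i,j}|B_{ij}|\le2$, inequality (13) gives $\beta=O(\epsilon\theta^2+1/\theta)$. With $\theta=\epsilon^{-1/3}$ this is $O(\epsilon^{1/3})$.

The semidefinite program is strictly feasible. By duality, there are numbers $v_i\ge0$ with $\sum_iv_i=\beta$ such that
$$s\,g^\top Wg\le\sum_iv_ig_i^2+s\,(d^\top g)^2\qquad\text{for all }g\in\mathbb R^n.\tag{14}$$

**Step 3: pruning.** Delete every point with $d_i>2/n$ or $v_i>\delta/(40n)$. The first kind have total degree at most $2\tau$. The second kind number at most $40\beta n/\delta$, so their total degree is at most $40\beta/\delta+\tau$. The weight lost is $O(\epsilon^{1/12})$.

Then repeatedly delete any point whose $W$-degree into the remaining set is below $1/(40n)$. This loses weight at most $\frac1{20}$. The remaining set $U$ has $\mu:=w(U)\ge0.9$, and
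$$\frac1{40n}\le\mu\pi_i\le d_i\le\frac2n\qquad(i\in U).$$
Hence $0<\pi_i\le3/n$ on $U$, and $\sum_i|\pi_i-1/n|\le2(1-\mu)+\tau\le0.24$.

On $U$ we also have $v_i\le\delta\mu\pi_i$. For $g$ supported on $U$, dividing (14) by $\mu$ gives
$$\langle g,Qg\rangle_\pi\le\delta\langle g,g\rangle_\pi+s\,(d^\top g)^2/\mu.$$
If $s=-1$, the last term is nonpositive, so all eigenvalues are at most $\delta$. If $s=+1$, it vanishes on a hyperplane, so at most one eigenvalue exceeds $\delta$. That one is the eigenvalue $1$ of the constant function. $\square$

*Proof of inequality (10).* If $ab\le0$, the left side is nonpositive. The right side is at least $(1-\kappa-\frac\kappa{4\delta})(|a|^p+|b|^p)\ge0$.

Otherwise, by symmetry and scaling, assume that $a=1$ and $b=e^{-x/p}$ with $x\ge0$. Since $|a|^p+|b|^p\le2$, it suffices to show that
$$(1-e^{-x/p})(1-e^{-x/q})+\frac\kappa{2\delta}e^{-x/2}\ge2\kappa.$$

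If $e^{-x/2}\ge4\delta$, the second term alone is enough. If not, then $x\ge2\log\frac1{4\delta}\ge\log\frac1\delta$, so $x/q\ge8\kappa$ and $1-e^{-x/q}\ge4\kappa$. As $p\le2$, we also have $1-e^{-x/p}\ge1-4\delta\ge\frac12$. The first term is then at least $2\kappa$. $\square$
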